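# Stabilizing the Source with the Casimir Functions of Parallel Buck Converters: An Impedance Criterion on the Real Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with parallel buck converters supplied by linear passive networks. A converter that regulates its output exactly is a constant power load and can destabilize its input filter. With two or more converters, the Casimir functions that describe the current repartition are invisible to the load, but their energy is visible to the source. We determine when they can stabilize the source without any effect on the voltage loop. Stability is local and refers to the averaged model, with positive currents, unsaturated duty cycles, and sources that have finite DC impedance and no hidden undamped mode. Consider a balanced repartition and a common source of impedance $Z$, operated on its high-voltage branch. Stabilization is then possible if and only if $g\max_{\sigma\ge0}Z(\sigma)<1$, where $g$ is the ratio of input current to input voltage. Middlebrook's peak over the imaginary axis is thus replaced by a peak over the real axis, which is finite even for an undamped filter. The criterion extends to independent one-port sources with any positive repartition, and to multiport sources with balanced repartition. Sufficiency is proved with a model-based sampled state feedback, and necessity with a global energy inequality.

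## I. Introduction

Power supplies are often built from several buck converters that feed one load. Kreiss et al. [1] showed that the Hamiltonian model of $m$ such converters splits into two independent parts. One is an equivalent buck converter $\Sigma_Q$, which sets the output voltage. The other, $\Sigma_{\mathcal C}$, consists of $m-1$ Casimir functions $\mathcal C$, which set the current repartition. This freedom has been used to reduce losses and to respect current limits [1], [2].

The sources in [1] are ideal. The main difficulty with a real source is that a regulated converter draws more current when its input voltage falls. It presents a negative incremental conductance $-g$, which can make the input filter oscillate. Middlebrook's criterion [3] prevents this by requiring $g|Z|<1$ on the imaginary axis. Equilibria and domains of attraction of circuits with such loads are studied in [4], [5].

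However, the separation of [1] also splits the stored energy, as $H=H_Q+H_{\mathcal C}$. Lossless converters that share a source and deliver a power $P$ at constant voltage therefore draw the power

$$P+\dot H_{\mathcal C}. \tag{1}$$

This paper asks whether the second term can stabilize the source while the load sees nothing. The answer is not immediate. At the natural repartition $\mathcal C=0$, the energy $H_{\mathcal C}$ is at its minimum. It has no first-order effect, and it cannot supply energy that it has not first absorbed.

The contributions are the following. They hold for $m\ge2$ under Assumption 1 below.

1) Stabilization is possible if and only if the sources are not matched to the converters at a nonnegative *real* frequency (Corollary 1). To our knowledge, neither the question nor this criterion has appeared before.

2) Every oscillatory instability can be removed by pulses of circulating current, whatever the order of the source, provided that no real matching frequency exists (Theorem 1). When matching occurs in the open right half-plane, no continuously differentiable time-invariant feedback is stabilizing. A disturbance of size $\delta$ can then force an excursion of order $\sqrt\delta$, and our controller attains this order.

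3) A positive real matching frequency produces an explicit ellipsoid, touching the equilibrium, from which every control loses exact regulation in finite time (Theorem 2).

The design follows the power series method of Coron and Crépeau [10]. The use of rotating uncontrollable modes to overcome a one-signed quadratic term comes from Cerpa [11], and feedback laws based on quadratic approximations are built in [12]. The role of real eigenvalues under positive controls goes back to Brammer [13] and, in discrete time, to Evans and Murthy [14]. What is specific here is that passivity settles both directions. It prevents the quadratic term from vanishing on any non-real mode that needs it, and it turns a real mode into an exact nonlinear obstruction.

Section II gives the model and the problem. Section III introduces coordinates that expose the action of the Casimir functions on the sources. Section IV contains the controller and the converse. Robustness is discussed in Section V, and Section VI treats an example.

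*Notation:* A star marks an equilibrium value and a tilde the deviation from it. The Euclidean norm is $|\cdot|$ and the identity matrix is $\mathbf I$. Constants denoted by $K$ do not depend on the initial state.

## II. Problem statement

The supply is a linear passive network with $n$ ports. Port $a$ has a capacitor $C_a$, a voltage $u_a$ and an outgoing current $j_a$. In coordinates where the stored energy is $\frac12|x|^2$, its Hamiltonian model is

$$\dot x=Mx+f-bj,\qquad u=b^\top x,\qquad M+M^\top\le0. \tag{2}$$

The constant vector $f$ contains the electromotive forces. The first $n$ states are $x_a=\sqrt{C_a}\,u_a$, which determines $b$. The impedance matrix is

$$Z(s)=b^\top(s\mathbf I-M)^{-1}b .$$

The states are partitioned into groups that $M$ does not couple, each with at least one port. Such a group, with its ports and their converters, is called a *source* and denoted by $\mathcal S$.

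Converter $k$ is connected to port $a(k)$, and every port has at least one converter. With inductances $L_k>0$, series resistances $r_k\ge0$ and duty cycles $d_k\in[0,1]$, the averaged model is

$$L_k\frac{di_k}{dt}=u_{a(k)}d_k-r_ki_k-v,\qquad C\dot v=\sum_k i_k-\frac vR,\qquad j_a=\sum_{a(k)=a}d_ki_k. \tag{3}$$

We fix an equilibrium of (2), (3) with $v^\star=v_r>0$.

**Assumption 1.**

(i) $M$ is invertible and $(M,b)$ is stabilizable.

(ii) $i_k^\star>0$ and $0<d_k^\star<1$ for all $k$.

(iii) Converters connected to different ports of the same source have the same value of $L_ki_k^\star$ and the same value of $r_ki_k^\star$.

Item (ii) implies $u_a^\star,j_a^\star>0$. Item (iii) is void when each source has one port, which covers a common source as well as one source per converter. It also holds for any network if the repartition is *balanced*, meaning that $L_ki_k^\star$ and $r_ki_k^\star$ do not depend on $k$. Identical converters with equal currents are balanced. For lossless converters, balance means $\mathcal C^\star=0$.

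We now recall the separation of [1], written with the measured port voltages. Let

$$\frac1{L_{\rm eq}}=\sum_k\frac1{L_k},\qquad \varphi_T=L_{\rm eq}\sum_ki_k,\qquad \mathcal Y=\Big\{y\in\mathbb R^m:\sum_ky_k=0\Big\}.$$

Define the circulating currents $y\in\mathcal Y$ and new inputs $\nu\in\mathbb R$, $\lambda\in\mathcal Y$ by

$$i_k=i_k^\star+\frac{\tilde\varphi_T}{L_k}+y_k,\qquad u_{a(k)}d_k=r_ki_k+\nu+L_k\lambda_k. \tag{4}$$

Then (3) gives

$$\Sigma_Q:\ \ \dot\varphi_T=\nu-v,\quad C\dot v=\frac{\varphi_T}{L_{\rm eq}}-\frac vR,\qquad\qquad \Sigma_{\mathcal C}:\ \ \dot y=\lambda .$$

The vector $y$ is a linear parametrization of $\mathcal C-\mathcal C^\star$. If $\mathcal C^\star=0$, then $H_{\mathcal C}=\frac12\sum_kL_ky_k^2$.

The input $\nu$ is produced by a given linear controller that stabilizes $\Sigma_Q$ at $v_r$, for example the integral controller of [1]. The deviation $\chi$ of this voltage loop obeys $\dot\chi=A_\chi\chi$ with $A_\chi$ Hurwitz, and $\tilde v,\tilde\varphi_T,\tilde\nu$ are linear functions of $\chi$. The complete state is $X=(\tilde x,\chi,y)$.

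*Problem 1.* Find a feedback for $\lambda$, possibly dynamic or sampled, that makes $X=0$ locally asymptotically stable with $d\in[0,1]^m$.

A solution leaves the output voltage exactly as it would be with ideal sources. In particular, $\chi(0)=0$ implies $v\equiv v_r$.

The usual remedies for constant power loads do not address Problem 1. They add damping components [6], modulate the power delivered to the load [7], or add a power buffer or a shunt converter [8], [9]. Here no component is added, the load is unaffected, and no spare energy is required at equilibrium.

## III. Change of coordinates

### A. Elimination of the duty cycles

For each port, introduce the energy of its capacitor and its inductors,

$$e_a=\tfrac12x_a^2+\tfrac12\sum_{a(k)=a}L_ki_k^2 .$$

Let $z$ gather the $\tilde e_a$, the $\tilde x_l$ with $l>n$, and $\chi$. Let $\mathbf e_a$ be the basis vector of the coordinate $\tilde e_a$.

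**Lemma 1.** Near the equilibrium, $X\mapsto(z,y)$ is a diffeomorphism, and the dynamics read

$$\dot z=F(z,y),\qquad \dot y=\lambda, \tag{5}$$

with $F$ smooth and $F(0,0)=0$. Set $A=F_z(0,0)$ and $B=F_y(0,0)$. For $y\in\mathcal Y$,

$$By=-\sum_ky_k\big(L_ki_k^\star A+(v_r+2r_ki_k^\star)\mathbf I\big)\mathbf e_{a(k)}, \tag{6}$$

$$F_{yy}(0,0)[y,y]=-\sum_a(N_aA+D_a\mathbf I)\,\mathbf e_a . \tag{7}$$

Here $N_a\ge\sum_{a(k)=a}L_ky_k^2$, and the sum of the $D_a$ over the ports of any source is nonnegative.

*Proof.* Since $x_a^\star>0$, the inverse map is given by $x_a=(2e_a-\sum_{a(k)=a}L_ki_k^2)^{1/2}$. The power $u_aj_a$ cancels between (2) and (3), so that

$$\dot e_a=x_a(Mx+f)_a-\sum_{a(k)=a}(vi_k+r_ki_k^2),\qquad \dot x_l=(Mx+f)_l\quad(l>n). \tag{8}$$

This proves (5). The right-hand side of (8) depends on $e_a$ only through $x_a$. Its derivative with respect to $x_a$ at equilibrium is therefore $x_a^\star A\mathbf e_a$.

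Let primes denote derivatives at the origin in the direction $y$, with $z$ fixed. Then $x_l'=0$ for $l>n$, and

$$x_a^\star x_a'=-\sum_{a(k)=a}L_ki_k^\star y_k,\qquad -x_a^\star x_a''=(x_a')^2+\sum_{a(k)=a}L_ky_k^2=:N_a .$$

The chain rule gives (6), and also (7) with

$$D_a=-2x_a'(Mx')_a+2\sum_{a(k)=a}r_ky_k^2 .$$

The last claim follows from $M+M^\top\le0$, applied to the block of one source. ∎

### B. Matching frequencies

For each converter, define

$$p_k(s)=v_r+(2r_k+sL_k)\,i_k^\star .$$

At constant output voltage, this is the small-signal transfer from its current to its input power. Its real part is positive when $\operatorname{Re}s\ge0$.

**Definition.** A number $s$ with $\operatorname{Re}s\ge0$ that is not an eigenvalue of $M$ is a *matching frequency* if

- (M1) $Z(s)^\top j^\star=u^\star$;
- (M2) on each source $\mathcal S$, the numbers $p_k(s)$ have a common value $p_{\mathcal S}(s)$.

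Neither $0$ nor any point of the open right half-plane is an eigenvalue of $M$.

**Lemma 2.** Let $\operatorname{Re}s\ge0$, and consider complex rows $\ell\ne0$ such that

$$\ell A=s\ell,\qquad \ell B=0. \tag{9}$$

(a) If (9) has a solution, then (M2) holds and $\ell$ is unique up to a factor. It can be normalized so that $\ell\mathbf e_a=1/p_{\mathcal S}(s)$ for each port $a$ of each source $\mathcal S$.

(b) If $s$ is not an eigenvalue of $M$, then (9) has a solution if and only if $s$ is a matching frequency.

*Proof.* For $y=0$ and $\chi=0$, (8) describes the network loaded by the constant powers $u_a^\star j_a^\star$. In the coordinates $x$, its Jacobian is $M+b\operatorname{diag}(j_a^\star/u_a^\star)b^\top$.

Put $\eta_a=\ell\mathbf e_a$. Let $w$ be the row with entries $\eta_ax_a^\star$ for $a\le n$, followed by the entries of $\ell$ on the $\tilde x_l$. The matrix $A$ is block triangular and $s\mathbf I-A_\chi$ is invertible. Hence $\ell A=s\ell$ determines the $\chi$-part of $\ell$ as a linear function of $w$, and otherwise reduces to

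$$w(s\mathbf I-M)=(\eta_aj_a^\star)_a\,b^\top,\qquad wb=(\eta_au_a^\star)_a . \tag{10}$$

By (6), $\ell By=-\sum_k\eta_{a(k)}p_k(s)y_k$. Thus $\ell B=0$ on $\mathcal Y$ if and only if $\eta_{a(k)}p_k(s)$ equals a constant $\kappa$ independent of $k$.

If $\kappa=0$, then $\eta=0$, and (10) with stabilizability gives $w=0$. So $\ell=0$. We may therefore take $\kappa=1$, and the same argument applied to a difference gives uniqueness. Converters on one port now have equal $p_k(s)$, and Assumption 1(iii) extends this to each source. This proves (a).

If $s\mathbf I-M$ is invertible, then (10) is solvable exactly when $(\eta_aj_a^\star)_aZ(s)=(\eta_au_a^\star)_a$. The matrix $Z$ does not couple different sources, and $\eta$ is a nonzero constant on each source. This condition is therefore (M1), which proves (b). ∎

*Remark (Circuit interpretation).* For one port, put $g=j^\star/u^\star$. Then (M1) reads $Z(s)=1/g$: the source impedance equals the apparent resistance of the converters. At $s=0$, this is the classical condition of maximum power transfer.

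## IV. Control design

We first show where smooth feedback fails. We then build a pulse that acts at second order, and use it to solve Problem 1 whenever a solution exists.

### A. Limits of smooth feedback

**Proposition 1.** Let Assumption 1 hold, let $s$ be a matching frequency with $\operatorname{Re}s>0$, and let $\ell$ satisfy (9).

(a) The equilibrium is unstable under every $C^1$ time-invariant feedback for $\lambda$, static or with finitely many internal states.

(b) There are $\kappa>0$ and a neighborhood of the equilibrium such that every trajectory that remains in it satisfies $\sup_{t\ge0}|X(t)|\ge\kappa|\ell z(0)|^{1/2}$.

*Proof.* The row $\ell$, padded with zeros, is a left eigenvector of any closed-loop Jacobian, with eigenvalue $s$. This gives (a). Moreover, $\frac d{dt}\ell z=s\,\ell z+O(|X|^2)$. Along a bounded trajectory, it follows that $\ell z(0)=\int_0^\infty e^{-st}O(|X(t)|^2)\,dt$. This gives (b). ∎

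Part (a) applies to the gradient law of [1] for any $C^2$ cost function, when it is implemented through (4).

### B. A pulse of circulating current

Let $F_2(z,y)$ be the quadratic term in the Taylor expansion of $F$ at the origin.

**Proposition 2.** Let $m\ge2$ and let Assumption 1 hold. There are $\tau_0>0$ and smooth functions $\psi$ and $z_\psi$, compactly supported in $(0,\tau_0)$, with the following properties. The function $\psi$ takes values in $\mathcal Y$, the equation $\dot z_\psi=Az_\psi+B\psi$ holds, and

$$\beta:=\int_0^{\tau_0}e^{-At}F_2\big(z_\psi(t),\psi(t)\big)\,dt$$

satisfies $\ell\beta\ne0$ for every solution of (9) with $\operatorname{Re}s\ge0$ and $s\ne0$.

*Proof.* By Lemma 2, only finitely many normalized pairs $(s,\ell)$ have to be considered. Choose $y^0\in\mathcal Y\setminus\{0\}$. Grouping the terms of (7) by source gives

$$-\ell F_{yy}(0,0)[y^0,y^0]=\sum_{\mathcal S}\frac{sN_{\mathcal S}+D_{\mathcal S}}{p_{\mathcal S}(s)}, \tag{11}$$

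where $N_{\mathcal S},D_{\mathcal S}\ge0$ and at least one $N_{\mathcal S}$ is positive. For any converter $k$ of $\mathcal S$, expanding the product shows that

$$\operatorname{Re}\Big[(sN_{\mathcal S}+D_{\mathcal S})\,\overline{p_k(s)}\Big]\ge|s|^2N_{\mathcal S}L_ki_k^\star .$$

Hence (11) has positive real part.

Choose $\tau_0$ such that $\tau_0|\operatorname{Im}s|<\pi/2$ for all the pairs. Let $\theta\not\equiv0$ be a real smooth function with compact support in $(0,\tau_0)$. Then $\int e^{-st}\theta^2\,dt\ne0$. Let $N=\dim z$ and $\Delta(s)=\det(s\mathbf I-A)$. For $\Omega>0$, set

$$\phi=\Omega^{-N}\theta(t)\cos\big(\Omega t-\tfrac{N\pi}2\big),\qquad \psi=\Delta\big(\tfrac d{dt}\big)\phi\;y^0,\qquad z_\psi=\operatorname{adj}\big(\tfrac d{dt}\mathbf I-A\big)\phi\;By^0 .$$

The identity $(s\mathbf I-A)\operatorname{adj}(s\mathbf I-A)=\Delta(s)\mathbf I$ gives the differential equation. The adjugate has degree $N-1$, so, uniformly in $t$,

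$$\psi=\theta(t)\cos(\Omega t)\,y^0+O(1/\Omega),\qquad z_\psi=O(1/\Omega).$$

By the Riemann–Lebesgue lemma,

$$\lim_{\Omega\to\infty}\ell\beta=\tfrac14\,\ell F_{yy}(0,0)[y^0,y^0]\int e^{-st}\theta^2\,dt\ne0 .$$

It remains to fix a sufficiently large $\Omega$. ∎

*Remark (Common source).* For one port and a balanced repartition, (6) gives $B=0$. The plain pulse $\psi=\theta y^0$, with $z_\psi=0$, is then sufficient.

### C. Solution of Problem 1

**Theorem 1.** Let $m\ge2$, let Assumption 1 hold, and suppose that no matching frequency is real. There is a feedback, which samples $X$ at the times $0,T,2T,\dots$, such that for all sufficiently small $X(0)$

$$|X(t)|+|d(t)-d^\star|\le Ke^{-\gamma t}|X(0)|^{1/2}\qquad(t\ge0), \tag{12}$$

with $\gamma>0$. In particular, Problem 1 is solved.

*Proof.* **Step 1: the modes that linear feedback cannot stabilize.** Let $\mathcal N$ be the sum of the controllable subspace of $(A,B)$ and the stable spectral subspace of $A$. It is $A$-invariant. Let $\Pi$ be the quotient map by $\mathcal N$, and define $\bar A$ by $\Pi A=\bar A\Pi$. If the quotient is trivial, skip to Step 3 and use no pulses, with $z^\sharp=z_0$.

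The eigenvalues of $\bar A$ have nonnegative real part. Each left eigenvector $\bar\ell$ gives a solution $\ell=\bar\ell\Pi$ of (9). By Lemma 2(b), $\bar A$ has no real eigenvalue. By Proposition 2 and the Hautus test, $(\bar A,\Pi\beta)$ is controllable.

**Step 2: nonnegative weights.** Choose $\tau\ge\tau_0$ such that the numbers $e^{-s\tau}$, for the distinct eigenvalues $s$ of $\bar A$, are distinct and non-real. Only countably many values of $\tau$ are excluded. Put $\Theta=e^{-\bar A\tau}$. The map $s\mapsto e^{-s\tau}$ is injective on the spectrum and has nonzero derivative, so $\bar A$ is a polynomial in $\Theta$. Thus $(\Theta,\Pi\beta)$ is controllable.

Pólya's theorem [16, Theorem 56] states that a real polynomial which is positive on $[0,\infty)$ has only positive coefficients after multiplication by a high enough power of $1+t$. Apply it to $\det(t\mathbf I-\Theta)$. By the Cayley–Hamilton theorem, there are $q_0\ge\dim\bar A$ and $\pi_0,\dots,\pi_{q_0}>0$ such that

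$$\sum_{q=0}^{q_0}\pi_q\Theta^q\,\Pi\beta=0 .$$

By controllability, there are linear forms $\alpha_q$ with $\Pi z_0+\sum_q\alpha_q(z_0)\Theta^q\Pi\beta=0$ for all $z_0$. For a large fixed $K_0$, the weights

$$c_q=\alpha_q(z_0)+K_0\pi_q|z_0|$$

satisfy $0\le c_q\le K|z_0|$, and

$$z^\sharp:=z_0+\sum_qc_q\,e^{-Aq\tau}\beta\in\mathcal N. \tag{13}$$

**Step 3: the control law.** The pair $(A|_{\mathcal N},B)$ is stabilizable. By the Hautus test, so is the system

$$\dot{\hat z}=A\hat z+B\hat y,\qquad \dot{\hat y}=\hat\lambda$$

on $\mathcal N\times\mathcal Y$. Fix a stabilizing linear feedback for it.

Let $(z_0,y_0)$ be the sampled state and $\delta$ its norm. Let $(\hat z,\hat y)$ be the solution of this linear closed loop that starts at $(z^\sharp,y_0)$. Its norm is at most $K_1e^{-\gamma_1t}\delta$ for some $K_1,\gamma_1>0$. Fix $T$ with $K_1e^{-\gamma_1T}\le1/4$ and, if pulses are used, $T\ge(q_0+1)\tau$. On $[0,T)$, apply $\lambda=\dot y$, where

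$$y(t)=\hat y(t)+y^{(1)}(t),\qquad y^{(1)}(t)=\sum_q\sqrt{c_q}\,\psi(t-q\tau). \tag{14}$$

Repeat this construction on each later period.

**Step 4: contraction.** Put $z^{(1)}=\sum_q\sqrt{c_q}\,z_\psi(t-q\tau)$, and let $z^{(2)}$ solve

$$\dot z^{(2)}=Az^{(2)}+B\hat y+F_2\big(z^{(1)},y^{(1)}\big),\qquad z^{(2)}(0)=z_0 .$$

On $[0,T]$, the pair $(z^{(1)},y^{(1)})$ is $O(\delta^{1/2})$ and the pair $(z^{(2)},\hat y)$ is $O(\delta)$. By Taylor's formula, $z^{(1)}+z^{(2)}$ satisfies $\dot z=F(z,y)$ up to a defect $O(\delta^{3/2})$. For small $\delta$, Gronwall's lemma shows that the true solution exists on $[0,T]$ and that

$$z=z^{(1)}+z^{(2)}+O(\delta^{3/2}).$$

The pulses have disjoint supports, so $F_2$ contains no product of different pulses. Using (13), we obtain

$$z^{(2)}(T)=e^{AT}z^\sharp+\int_0^Te^{A(T-t)}B\hat y(t)\,dt=\hat z(T).$$

Both $z^{(1)}$ and $y^{(1)}$ vanish at $T$. Hence, for small $\delta$,

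$$|(z,y)(T)|\le\delta/4+O(\delta^{3/2})\le\delta/2 .$$

During the period, $z$, $y$ and $\lambda$ are $O(\delta^{1/2})$. By (4), so is $d-d^\star$, and the duty cycles remain in $(0,1)$. Iteration gives (12) with $\gamma=\ln2/(2T)$. ∎

By Proposition 1(b), the exponent $1/2$ in (12) cannot be increased when a matching frequency has positive real part.

### D. Converse

The next result uses no approximation and no assumption on the form of the controller.

**Theorem 2.** Let Assumption 1 hold and let $\sigma\ge0$ be a real matching frequency. Put $h=(\sigma\mathbf I-M)^{-\top}bj^\star$ and

$$V(\tilde x,y)=\sum_{\mathcal S}\frac1{p_{\mathcal S}(\sigma)}\Big[h_{\mathcal S}^\top\tilde x_{\mathcal S}+\tfrac12|\tilde x_{\mathcal S}|^2+\sum_{k\in\mathcal S}L_k\big(i_k^\star y_k+\tfrac12y_k^2\big)\Big]. \tag{15}$$

The set $\{V<0\}$ is a nonempty open ellipsoid with the equilibrium on its boundary. For any measurable duty cycles that keep $v=v_r$ on $[0,t]$,

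$$V(t)\le e^{\sigma t}V(0). \tag{16}$$

Consequently, no regulated trajectory that starts in the ellipsoid converges to the equilibrium. If $\sigma>0$, such a trajectory cannot remain regulated beyond the time $\sigma^{-1}\ln\big(\min V/V(0)\big)$.

*Proof.* The definition of $h$ and (M1) give

$$h^\top M=\sigma h^\top-j^{\star\top}b^\top,\qquad h^\top b=u^{\star\top}.$$

In particular, $h\ne0$. So $V$ is a strictly convex quadratic function that vanishes at the origin with nonzero gradient. This proves the first claim.

While $v=v_r$, the total current is constant and $y=i-i^\star$. Consider one source and omit its subscript. From (2), (3) and the power balance at equilibrium, almost everywhere,

$$\begin{aligned}
\tfrac d{dt}\,h^\top\tilde x&=\sigma h^\top\tilde x-j^{\star\top}\tilde u-u^{\star\top}\tilde j,\\
\tfrac d{dt}\,\tfrac12|\tilde x|^2&\le-\tilde u^\top\tilde j,\\
\tfrac d{dt}\sum_k\tfrac12L_ki_k^2&=j^{\star\top}\tilde u+u^{\star\top}\tilde j+\tilde u^\top\tilde j-\sum_k\big[(v_r+2r_ki_k^\star)y_k+r_ky_k^2\big].
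\end{aligned} \tag{17}$$

Let $V_{\mathcal S}$ be the bracket in (15). Adding the three lines gives

$$\dot V_{\mathcal S}\le\sigma h_{\mathcal S}^\top\tilde x_{\mathcal S}-\sum_{k\in\mathcal S}(v_r+2r_ki_k^\star)y_k\le\sigma V_{\mathcal S}-p_{\mathcal S}(\sigma)\sum_{k\in\mathcal S}y_k .$$

The last step uses (M2) and the nonnegativity of the quadratic terms of $V_{\mathcal S}$. Divide by $p_{\mathcal S}(\sigma)>0$ and sum over the sources. Since $\sum_ky_k=0$, we get $\dot V\le\sigma V$, which gives (16). The remaining claims follow because $V$ vanishes at the equilibrium and is bounded below. ∎

*Remark (Discounted maximum power transfer).* Let $\sigma>0$. For every bounded trajectory of (2) that starts at $x^\star$, the first two lines of (17) give

$$\int_0^\infty e^{-\sigma t}\big(u^\top j-u^{\star\top}j^\star\big)\,dt\le0 .$$

The equilibrium thus already extracts the largest possible discounted energy, which explains why a deficit cannot be repaid. Discounted dissipation inequalities of this kind are used in optimal control [15].

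**Corollary 1.** Let $m\ge2$ and let Assumption 1 hold. Problem 1 is solvable if and only if no matching frequency is real. For one port, a balanced repartition and $gZ(0)<1$ (the high-voltage branch), this condition is

$$\boxed{\;g\,\max_{\sigma\ge0}Z(\sigma)<1.\;} \tag{18}$$

*Proof.* Theorems 1 and 2 give the equivalence. In the special case, (M2) always holds. On $[0,\infty)$, the function $gZ$ is continuous and nonnegative, starts below $1$ and tends to $0$. It therefore avoids the value $1$ exactly when (18) holds. ∎

For a given input power, the limit (18) is the same for two converters as for any larger number.

## V. Discussions about robustness

### A. Uncertainties on the source

The controller uses the circuit parameters, the load value and the state of the source. Small errors on the source have a bounded effect and never reach the load.

**Proposition 3.** In the setting of Theorem 1, add to $f$ a measurable perturbation of norm at most $\varepsilon$. For small $\varepsilon$ and $X(0)$, the same controller leaves $v(t)$ unchanged and gives

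$$|X(t)|+|d(t)-d^\star|\le K\big(e^{-\gamma t}|X(0)|^{1/2}+\varepsilon^{1/2}\big).$$

*Proof.* The perturbation does not enter $\Sigma_Q$. In Step 4, the defect becomes $O(\delta^{3/2}+\varepsilon)$. The next sample therefore has norm at most $\delta/2+K\varepsilon$, and the deviations during the period are $O(\delta^{1/2}+\varepsilon)$. Iteration gives the estimate. ∎

A small error on $M$ is such a perturbation as long as the state stays near the equilibrium, which the estimate guarantees.

Condition (18) also tolerates large changes of the network. For an RLC circuit without mutual inductance and $\sigma>0$, the number $Z(\sigma)$ is the effective resistance of a resistor network: an inductor $L$ counts as $\sigma L$ and a capacitor $C$ as $1/(\sigma C)$. By Rayleigh's monotonicity law [17], adding a branch cannot increase an effective resistance. At fixed $g$, adding passive branches therefore preserves (18), although the controller must be redesigned. Middlebrook's criterion lacks this property, since a new branch can create a resonance.

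### B. Unbalanced repartition

Consider one port with $gZ(0)<1$, and lossless converters. All repartitions then have the same source equilibrium. If $\mathcal C^\star\ne0$, then (M2) fails for $s\ne0$ and (M1) fails for $s=0$. Problem 1 is thus solvable even when (18) is violated.

Nevertheless, (18) remains the relevant limit for nearly balanced converters.

- If (18) holds, Theorem 1 at the balanced point maintains regulation from a fixed neighborhood in the variables $(\tilde x,\mathcal C)$. The tolerated disturbance does not shrink as $\mathcal C^\star\to0$.
- If (18) fails, the function (15) at the balanced point is a positive multiple of $h^\top\tilde x+\frac12|\tilde x|^2+H_{\mathcal C}$. Let $H^\star=H_{\mathcal C}(\mathcal C^\star)$ satisfy $0<H^\star<|h|^2/2$. At $\mathcal C=\mathcal C^\star$ and $\tilde x=-2H^\star h/|h|^2$, this expression equals $-H^\star(1-2H^\star/|h|^2)<0$. A disturbance of order $|\mathcal C^\star|^2$ then forces every controller to give up exact regulation.

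## VI. Example

Let lossless balanced converters share an electromotive force $E$ through a filter with inductance $L_f$, series resistance $R_f$ and capacitance $C_f$. Put $Z_0=\sqrt{L_f/C_f}$ and $\rho=R_f/Z_0$, and assume $\rho<1$ and $gR_f<1$. The matching equation is

$$L_fC_fs^2+(R_fC_f-gL_f)s+1-gR_f=0 .$$

Its discriminant has the sign of $(gZ_0+\rho)^2-4$. Under exact regulation, there are three regimes.

| Range | One converter | Two or more converters |
|---|---|---|
| $gZ_0<\rho$ | stable | stabilizable by linear feedback |
| $\rho<gZ_0<2-\rho$ | unstable | stabilizable, but not by $C^1$ time-invariant feedback |
| $gZ_0\ge2-\rho$ | unstable | not stabilizable |

With an undamped filter, one converter is unstable at every positive power. Two converters can be stabilized exactly when $P<2E^2/Z_0$.

Take $E=24$ V and $v_r=12$ V as in [1], with a hypothetical filter $L_f=1$ mH, $C_f=40\ \mu$F, $R_f=0.25\ \Omega$. Since $P=gE^2/(1+gR_f)^2$, the two limits are about $5.7$ W and $186$ W. The loads used in [1], $7.2$ W and $28.8$ W, lie between them.

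*Remark (Cost near the limit).* In the middle regime, let $s$ be the root with $\alpha=\operatorname{Re}s>0$ and $\omega=\operatorname{Im}s>0$. Take $\chi=0$, rescale $\ell$ so that $\ell\mathbf e_1=1$, and put $\xi=\ell z$. This complex number parametrizes the two remaining components of $z$. Here $F(z,y)=F(z-H_{\mathcal C}\mathbf e_1,0)$, so

$$\dot\xi=s(\xi-H_{\mathcal C})+O\big(|\xi|^2+H_{\mathcal C}^2\big).$$

Consider a trajectory that stays near the equilibrium, and let $\bar H=\sup_tH_{\mathcal C}$. Integrating from $+\infty$ gives first $\sup_t|\xi|=O(\bar H)$, and then

$$\xi(0)/s=\int_0^\infty e^{-st}H_{\mathcal C}\,dt+O(\bar H^2).$$

Suppose that $\xi(0)/s$ lies on the positive imaginary axis. Taking imaginary parts and keeping the half-waves where $\sin\omega t<0$ yields

$$\bar H+O(\bar H^2)\ge\frac{|s|}\omega\big(e^{\pi\alpha/\omega}-1\big)\,|\xi(0)| .$$

In the example, the factor of $|\xi(0)|$ is about $0.39$ at $28.8$ W and $57$ at $150$ W. It diverges at the limit (18), so the upper part of the range requires large circulating currents.

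## VII. Conclusion

The Casimir functions of parallel buck converters can act on the source while the load remains unaffected. For the averaged model, with at least two converters and under Assumption 1, they achieve local stabilization exactly when no matching frequency is real. For balanced converters on the high-voltage branch of a common source, the limit is the peak of the impedance on the nonnegative real axis.

Three questions remain open. The first is the case of multiport sources that violate Assumption 1(iii), where the weights in (15) would vary within one network. The second is the size of the largest domain of attraction under current limits. The third is the design of a controller that does not need a model of the source.
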